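# On the Choice of the Norm in the Functional k-Nearest Neighbor Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random curve in the unit ball of a Banach space, and suppose that the regression function of $Y$ on $X$ is Lipschitz for a weaker norm. We determine, up to constant factors, the worst-case risk of the $k$-nearest neighbor estimate when the neighbors are computed in an arbitrary third norm. We then ask whether one norm can be optimal for several Lipschitz classes at once. For a sequence of classes with unbounded entropy exponents, this is possible exactly when Gelfand widths and entropy numbers decay with the same exponents. On Sobolev and Besov balls with integrability $p\ge2$, we find the best trade-offs that any norm can achieve. Even a norm that depends on the sample size cannot be optimal for all Sobolev embeddings. In contrast, we construct a single real-valued summary of the curve for which the estimate attains the minimax rate for all compact Sobolev and Besov embeddings simultaneously.

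*Index Terms* — Regression estimation, Nearest neighbor estimate, Compact embedding, Entropy numbers, Gelfand widths, Besov space.

*AMS Classification:* 62G08, 41A46, 46E35.

## 1 Introduction

Let $(\mathcal G,\|.\|_{\mathcal G})$ be an infinite-dimensional Banach space with closed unit ball $\mathcal K$, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed pairs in $\mathcal K\times\mathbb R$. The $k$-nearest neighbor ($k$-NN) estimate of the regression function $r(x)=\mathbb E[Y|X=x]$ is
$$r_n(x)=\frac1k\sum_{i=1}^kY_{(i,n)}(x),$$
where the data are ranked by increasing distance from $X_i$ to $x$, and by index in case of ties.

In $\mathbb R^d$, all norms lead to the same worst-case rate. For curves, one may compare values, derivatives or a few coefficients, uniformly or in mean square, and these choices are not equivalent. Ferraty and Vieu [8] discuss their practical importance at length.

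The theory of rates goes back to Kulkarni and Posner [12], who related them to covering numbers. Biau, Cérou and Guyader [2] assume that $\mathcal G$ embeds compactly in a space $\mathcal F$ and that $r$ is Lipschitz for $\|.\|_{\mathcal F}$. When the entropy numbers of the embedding decay like $m^{-a}$, they obtain the rate $(\ln n)^{-2a}$, which Meister [13] proved to be minimax. Among later contributions, Chowdhury and Chaudhuri [4] study kernel estimates under small ball conditions, Gadat, Gerchinovitz and Marteau [9] give a lower bound for $k$-NN on projected curves in a Gaussian model, and Györfi, Pestov, Walk and Weiss [11] treat $k$-NN regression in a given metric space.

In [2], [12] and [13], the distance that selects the neighbors is the one in which $r$ is smooth. But this distance is a property of the unknown $r$, and the authors of [2] point out that their rate changes with the choice of $\mathcal F$. Moreover, the same neighbors are often used to predict several responses. One response may depend on the peak value of a curve, and another on its peak slope. It is therefore natural to ask: *what does it cost to search in the wrong norm, and is there one norm that is right for every response?*

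To the best of our knowledge, these questions have not been studied. Section 2 gives the worst-case risk for an arbitrary search norm, and shows that the existence of a universal norm is decided by Gelfand widths. Section 3 finds the exact trade-offs in function spaces. For example, suppose that the curves lie in a ball of $W^{2,2}$. If a norm yields the rate $(\ln n)^{-2\gamma_0}$ when $r$ is Lipschitz in $C^0$, and the rate $(\ln n)^{-2\gamma_1}$ when $r$ is Lipschitz in $C^1$, then
$$\frac1{\gamma_0}+\frac1{\gamma_1}\ge2 .$$
This inequality is sharp, and it excludes the minimax pair $(\gamma_0,\gamma_1)=(2,1)$. Finally, Section 4 shows that the obstruction disappears if the distance need not come from a norm.

## 2 Rates for an arbitrary norm

### 2.1 The worst-case risk

Call a seminorm on $\mathcal G$ *compact* if it is not identically zero and makes $\mathcal K$ totally bounded. Throughout, $\|.\|_{\mathcal F}$ is a compact norm and $\|.\|_{\mathcal H}$ is a deterministic compact seminorm. We refer to them as $\mathcal F$ and $\mathcal H$, and we set $\Delta_{\mathcal H}=\sup_{x\in\mathcal K}\|x\|_{\mathcal H}$.

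Fix $\sigma,L>0$. Let $\mathcal P(\mathcal G,\mathcal F)$ be the set of distributions of $(X,Y)$ such that, for all $x,x'\in\mathcal K$,
$$\mathbb V[Y|X=x]\le\sigma^2\quad\text{and}\quad|r(x)-r(x')|\le L\|x-x'\|_{\mathcal F}.$$
When the neighbors are computed with $\mathcal H$, put
$$R_{n,k}(\mathcal H,\mathcal F)=\sup_{\mathcal P(\mathcal G,\mathcal F)}\mathbb E[r_n(X)-r(X)]^2,\qquad R_n(\mathcal H,\mathcal F)=\min_{1\le k\le n}R_{n,k}(\mathcal H,\mathcal F).$$
Our lower bounds use finitely supported distributions, and our upper bounds only require $X$ to be measurable for the search distance. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to constant factors.

**Definition 2.1** *The covering radius $\rho_{\mathcal H}(N)$ is the infimum of the $\varepsilon$ such that $N$ closed $\mathcal H$-balls of radius $\varepsilon$ cover $\mathcal K$. The modulus of the pair $(\mathcal H,\mathcal F)$ is*
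$$\omega(t)=\sup\{\|x\|_{\mathcal F}:x\in\mathcal K,\ \|x\|_{\mathcal H}\le t\},\qquad t>0.$$

Such moduli are familiar in optimal recovery (Donoho [6]). By homogeneity, for $\lambda\ge1$ and $z\in\mathcal G$,
$$\omega(\lambda t)\le\lambda\omega(t),\qquad\|z\|_{\mathcal F}\le\omega(t)\max\big(\|z\|_{\mathcal G},\|z\|_{\mathcal H}/t\big).\tag{2.1}$$
We have $\rho_{\mathcal H}(N)>0$, and if $\varepsilon<\rho_{\mathcal H}(N)$, a greedy choice gives $N$ points of $\mathcal K$ at mutual distances larger than $\varepsilon$.

We also use a standard counting bound, in the spirit of [12]. For a measurable partition of $\mathcal K$ into $P$ cells,
$$\mathbb P(\text{the cell of }X\text{ contains fewer than }k\text{ of the }X_i)\le kP/n.\tag{2.2}$$
Indeed, a cell of mass $w$ contributes $\sum_{i<k}w\,\mathbb P(\mathrm{Bin}(n,w)=i)=\sum_{i<k}\frac{i+1}{n+1}\mathbb P(\mathrm{Bin}(n+1,w)=i+1)\le k/n$.

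**Theorem 2.1** *Let $1\le k\le n$ and $\rho=\rho_{\mathcal H}(\lfloor n/k\rfloor)$. Then*
$$R_{n,k}(\mathcal H,\mathcal F)\ge2^{-13}\Big(\frac{\sigma^2}k+L^2\omega(\rho)^2\Big).$$
*If $\mathcal H$ is a norm, then, for a constant $C$ depending only on $\mathcal G$ and $\mathcal H$,*
$$R_{n,k}(\mathcal H,\mathcal F)\le\frac{\sigma^2}k+CL^2\omega(\rho)^2.$$

**Proof of Theorem 2.1** Set $N=\lfloor n/k\rfloor$. All distances are measured with $\mathcal H$.

*Lower bound.* If $Y=\pm\sigma$ is symmetric and independent of $X$, the risk is $\sigma^2/k$.

Next, let $0<\varepsilon<\rho$. Take $x_1,\dots,x_N\in\mathcal K$ at mutual distances larger than $\varepsilon$, and a nonzero $v\in\mathcal K$ with $\|v\|_{\mathcal H}\le\varepsilon/2$. Give mass $15/(16N)$ to each point $x_i/2$, and mass $1/(16N)$ to its twin $(x_i+v)/2$. Twins are within distance $\varepsilon/4$, and points of different pairs are more than $\varepsilon/4$ apart. By the Hahn–Banach theorem, there is a linear form $f$ with $|f|\le\|.\|_{\mathcal F}$ and $f(v)=\|v\|_{\mathcal F}$. Put $Y=Lf(X)$.

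Condition on $X=(x_i+v)/2$, and note that $k\le n/N<2k$. The median of a binomial variable is at least the integer part of its mean, so the $i$-th pair carries at least $k$ observations with probability at least $1/2$. By Markov's inequality, the point $X$ carries more than $k/2$ observations with probability at most $1/4$. Thus, with probability at least $1/4$, all $k$ neighbors belong to the pair and at least half of them equal $x_i/2$. The error is then at least $L\|v\|_{\mathcal F}/4$.

The risk is therefore at least $2^{-10}L^2\|v\|_{\mathcal F}^2$. Taking the supremum over $v$, using (2.1) and letting $\varepsilon\uparrow\rho$, we get $2^{-12}L^2\omega(\rho)^2$. Averaging this bound with $\sigma^2/k$ gives the claim.

*Upper bound.* Fix a three-dimensional subspace $E$ of $\mathcal G$, and $\delta>0$ such that $\{z\in E:\|z\|_{\mathcal H}\le\delta\}\subset\mathcal K$. Put $A=24\Delta_{\mathcal H}/\delta\ge24$, and let $D_k$ be the distance from $X$ to its $k$-th neighbor. We claim that
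$$\mathbb P(D_k>2\lambda\rho)\le(A/\lambda)^3,\qquad\lambda\ge A.\tag{2.3}$$
Set $\varepsilon=\lambda\rho$. We may assume that $\varepsilon<\Delta_{\mathcal H}$, since the probability vanishes otherwise. Let $x_1,\dots,x_P$ be a maximal family in $\mathcal K$ with mutual distances larger than $\varepsilon$, and let $\theta=\varepsilon/(8\Delta_{\mathcal H})$. By comparison of volumes, the centered ball of radius $\theta\delta$ in $E$ contains points $z_1,\dots,z_Q$ at mutual distances larger than $3\rho$, with
$$Q\ge\Big(\frac{\theta\delta}{3\rho}\Big)^3=\Big(\frac\lambda A\Big)^3.$$
The points $(1-\theta)x_i+z_l$ lie in $\mathcal K$. Two of them with different indices $i$ are at distance at least $7\varepsilon/8-\varepsilon/4>3\rho$. Hence all these points are more than $3\rho$ apart, and $PQ\le N$. By maximality, $\mathcal K$ splits into $P$ cells of diameter at most $2\varepsilon$, so (2.2) gives (2.3).

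The variance term of the risk is at most $\sigma^2/k$ (Györfi, Kohler, Krzyżak and Walk [10], Chapter 6). By (2.1) and (2.3), the bias term is at most
$$4L^2\omega(\rho)^2\,\mathbb E\max\Big(1,\frac{D_k}{2\rho}\Big)^2\le12A^2L^2\omega(\rho)^2.\qquad\blacksquare$$

For $\mathcal H=\mathcal F$, the theorem reads $R_{n,k}\asymp\sigma^2/k+L^2\rho_{\mathcal F}(\lfloor n/k\rfloor)^2$. This is a two-sided form of Theorem 3.1 in [2], with no regularity condition on the covering radii.

### 2.2 One norm for many classes

In the examples, rates are powers of $\ln n$. We therefore compare norms through the exponent
$$\gamma(\mathcal H,\mathcal F)=\liminf_{n\to\infty}\frac{-\ln R_n(\mathcal H,\mathcal F)}{2\ln\ln n},$$
which is nonnegative because the risk is bounded. Write $\varepsilon_m=\rho_{\mathcal H}(2^m)$. By Theorem 2.1,
$$\gamma(\mathcal H,\mathcal F)\le\liminf_{m\to\infty}\frac{-\ln\omega(\varepsilon_m)}{\ln m},\tag{2.4}$$
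with equality when $\mathcal H$ is a norm (take $k=\lfloor\sqrt n\rfloor$).

Recall that every estimate has worst-case risk at least $L^2\rho_{\mathcal F}(2n)^2/8$ (compare [13]). To see this, take $X$ uniform on $2n$ points at mutual $\mathcal F$-distances larger than $\varepsilon$, and give $r$ independent symmetric values $\pm L\varepsilon/2$ there. With probability at least $1/2$, the point $X$ has not been observed. Consequently, if $\rho_{\mathcal F}(2^m)=m^{-a+o(1)}$, then $\gamma(\mathcal H,\mathcal F)\le\gamma(\mathcal F,\mathcal F)=a$. We say that $\mathcal H$ is *optimal* for $\mathcal F$ if $\gamma(\mathcal H,\mathcal F)=a$.

The conflict between different classes is carried by the single number
$$b(\mathcal H)=\liminf_{m\to\infty}\frac{-\ln\varepsilon_m}{\ln m}\in[0,\infty].$$
The next lemma shows that a good rate bounds it from both sides.

**Lemma 2.1** *Let $\gamma=\gamma(\mathcal H,\mathcal F)$. Then $\gamma\le b(\mathcal H)$. Suppose in addition that, for some $g>0$ and $\tau\ge0$, there are points $y_m\in\mathcal K$ with*
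$$\|y_m\|_{\mathcal F}\ge m^{-g+o(1)}\quad\text{and}\quad\|y_m\|_{\mathcal H}\lesssim m^\tau\varepsilon_m.$$
*If $\gamma>g$, then $b(\mathcal H)<\infty$ and $b(\mathcal H)(\gamma-g)\le\tau\gamma$.*

**Proof of Lemma 2.1** Multiples of a fixed vector show that $\omega(t)\gtrsim t$ for small $t$. The first assertion follows from (2.4).

For the second, fix $\lambda\in(1,\gamma/g)$ and put $m'=\lceil m^\lambda\rceil$. By (2.4), $\|y_{m'}\|_{\mathcal F}>\omega(\varepsilon_m)$ for all large $m$. By the definition of $\omega$, this forces
$$\varepsilon_m<\|y_{m'}\|_{\mathcal H}\le C(m')^\tau\varepsilon_{m'}.$$
Iterate along $m_{i+1}=\lceil m_i^\lambda\rceil$, starting from a large $m_0$. Since $\ln m_l\le\lambda^{l-i}\ln m_i$ for $l\le i$, we obtain
$$-\ln\varepsilon_{m_i}\le O(i)+\tau\sum_{l=1}^i\ln m_l\le\Big(\frac{\tau\lambda}{\lambda-1}+o(1)\Big)\ln m_i.$$
Thus $\gamma\le b(\mathcal H)\le\tau\lambda/(\lambda-1)<\infty$. It remains to let $\lambda\uparrow\gamma/g$. ∎

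The Gelfand width $c_m(\mathcal F)$ is the infimum of $\sup_{x\in\mathcal K\cap E}\|x\|_{\mathcal F}$ over the closed subspaces $E\subset\mathcal G$ of codimension at most $m$. It measures how well $m$ linear measurements determine a point of $\mathcal K$, whereas $\rho_{\mathcal F}(2^m)$ measures how well $m$ bits do.

**Theorem 2.2** *Let $\mathcal F_1,\mathcal F_2,\dots$ be compact norms such that*
$$\rho_{\mathcal F_i}(2^m)=m^{-a_i+o(1)}\quad\text{and}\quad c_m(\mathcal F_i)=m^{-g_i+o(1)},\qquad0<a_i,g_i<\infty.$$

*(i) There is a compact norm $\mathcal H$ with $\gamma(\mathcal H,\mathcal F_i)\ge g_i$ for all $i$.*

*(ii) If a compact seminorm $\mathcal H$ satisfies $\sup_i\gamma(\mathcal H,\mathcal F_i)=\infty$, then $\gamma(\mathcal H,\mathcal F_i)\le g_i$ for all $i$.*

*In particular, when $\sup_ia_i=\infty$, one norm is optimal for all the $\mathcal F_i$ if and only if $g_i=a_i$ for all $i$.*

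**Proof of Theorem 2.2** (i) For $l\ge1$, intersect nearly optimal subspaces for $c_{2^l}(\mathcal F_1),\dots,c_{2^l}(\mathcal F_l)$. This gives a closed subspace $E_l$ of codimension at most $l2^l$, on which $\|z\|_{\mathcal F_i}\le2c_{2^l}(\mathcal F_i)\|z\|_{\mathcal G}$ for $i\le l$. Let $Q_l(x)\le\|x\|_{\mathcal G}$ be the $\mathcal G$-distance from $x$ to $E_l$. Approximating $x$ from $E_l$, we get
$$\|x\|_{\mathcal F_i}\le4c_{2^l}(\mathcal F_i)\|x\|_{\mathcal G}+\Delta_{\mathcal F_i}Q_l(x),\qquad i\le l.\tag{2.5}$$
Define $\|x\|_{\mathcal H}=\sup_{l\ge1}2^{-l^2}Q_l(x)$. By (2.5), this is a norm.

Fix an integer $J$. For each $l<J$, the set $\mathcal K$ is covered by $(3\cdot2^{J^2})^{l2^l}$ balls of $Q_l$-radius $2^{-J^2}$. Intersecting these covers splits $\mathcal K$ into at most $2^{CJ^32^J}$ sets. Each has $\mathcal H$-diameter at most $2^{1-J^2}$, because $Q_l\le2$ on $\mathcal K-\mathcal K$ takes care of the indices $l\ge J$. So $\mathcal H$ is compact.

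Let $J$ be the largest integer with $CJ^32^J\le m$, so that $\varepsilon_m\le2^{1-J^2}$. Put $l=J-\lceil\sqrt J\rceil$, so that $2^l=m^{1+o(1)}$. If $\|x\|_{\mathcal H}\le\varepsilon_m$, then $Q_l(x)\le2^{1-J^{3/2}}$, which is eventually smaller than any power of $1/m$. By (2.5), the modulus of $(\mathcal H,\mathcal F_i)$ satisfies $\omega(\varepsilon_m)\le m^{-g_i+o(1)}$. The case of equality in (2.4) gives (i), and hence also $g_i\le a_i$.

(ii) Lemma 2.1 gives $b(\mathcal H)=\infty$. Fix $i$ and $m$. We adapt the triangular construction that compares Gelfand and entropy numbers (Pietsch [16], Chapter 12). Choose successively points $x_0,\dots,x_m\in\mathcal K$ and linear forms $h_0,\dots,h_m$ such that
$$h_l(x_j)=0\ \ (l<j),\qquad\|x_j\|_{\mathcal F_i}\ge\tfrac12c_m(\mathcal F_i),\qquad|h_j|\le\|.\|_{\mathcal H},\qquad h_j(x_j)=\|x_j\|_{\mathcal H}.$$
Let $y_m$ be the $x_j$ with the smallest $\mathcal H$-seminorm, and consider the $2^{m+1}$ points $(m+1)^{-1}\sum_j\pm x_j$ of $\mathcal K$. If two sign patterns first differ at index $j$, applying $h_j$ shows that the corresponding points are at distance at least $2\|y_m\|_{\mathcal H}/(m+1)$. In any cover by $2^m$ balls, two of the points share a ball. Hence $\|y_m\|_{\mathcal H}\le(m+1)\varepsilon_m$. Lemma 2.1, with $\tau=1$, now excludes $\gamma(\mathcal H,\mathcal F_i)>g_i$. ∎

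## 3 Sobolev and Besov spaces

### 3.1 Classical norms

We work on the torus $\mathbb T^d$ with the periodized Meyer basis. Level $j\ge0$ has $M_j$ orthonormal functions, where $2^{jd}\le M_j\le2^{(j+1)d}$ and the constant is included in level $0$. Let $x^{(j)}\in\mathbb R^{M_j}$ be the vector of coefficients of $x$ at level $j$, multiplied by $2^{jd/2}$. For $v\in\mathbb R^M$, write $|v|_p=(M^{-1}\sum_l|v_l|^p)^{1/p}$ and $|v|_\infty=\max_l|v_l|$. Then
$$|v|_q\le M^{(1/p-1/q)_+}|v|_p,\qquad1\le p,q\le\infty.\tag{3.1}$$

**Definition 3.1** *A norm has index $(s,p)\in\mathbb R\times[1,\infty]$ if*
$$\sup_j2^{js}|x^{(j)}|_p\lesssim\|x\|\lesssim\sum_j2^{js}|x^{(j)}|_p.$$

The Sobolev norm $W^{s,p}$ and all Besov norms $B^s_{pq}$ have index $(s,p)$, and the $C^m$ norm has index $(m,\infty)$ (Meyer [14]). We call $\|x\|_{\mathcal Z^\beta}=\sup_j2^{j\beta}|x^{(j)}|_\infty$ the Hölder–Zygmund norm of order $\beta\in\mathbb R$.

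From now on, $\mathcal G\subset L^1(\mathbb T^d)$ contains the finite wavelet sums and has a norm of index $(s,p)$, with $s>0$. Rescaling a norm does not change its index, so balls of any radius are covered. A norm $\mathcal F$ on $\mathcal G$ is called *classical* if it has an index $(\alpha,q)$ with
$$a=\frac{s-\alpha}d>\Big(\frac1p-\frac1q\Big)_+.$$
Such a norm is compact, and $\rho_{\mathcal F}(2^m)\asymp m^{-a}$ (Edmunds and Triebel [7], Chapter 3).

**Proposition 3.1** *Let $\mathcal F$ and $\mathcal H$ be classical, with indices $(\alpha,q)$ and $(\beta,u)$. Put $a=(s-\alpha)/d$ and $b=(s-\beta)/d$. Then*
$$\gamma(\mathcal H,\mathcal F)=\min\Big\{a,\ b,\ b\,\frac{a-1/p+1/q}{b-1/p+1/u}\Big\}.$$

**Proof of Proposition 3.1** Write the minimum as $b\theta^*$. By (2.4), it suffices to prove that $\omega(t)=t^{\theta^*+o(1)}$ as $t\to0$, which is an estimate of Gagliardo–Nirenberg type.

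We already know that $\omega(t)\gtrsim t$. Consider two functions supported on level $j$. The first has all entries equal to $2^{-js}$, and the second has a single nonzero entry $2^{-j(s-d/p)}$. Both have bounded $\mathcal G$-norm. Their $\mathcal F$-norms are of orders $M_j^{-a}$ and $M_j^{-(a-1/p+1/q)}$, and their $\mathcal H$-norms are of orders $M_j^{-b}$ and $M_j^{-(b-1/p+1/u)}$. Hence $\omega(t)\gtrsim t^{\theta^*}$.

Conversely, let $0<\theta<\theta^*$ and $1/w=(1-\theta)/p+\theta/u$. If $x\in\mathcal K$ and $\|x\|_{\mathcal H}\le t$, Hölder's inequality gives $|x^{(j)}|_w\lesssim t^\theta2^{-j(s-\theta db)}$. By (3.1), $2^{j\alpha}|x^{(j)}|_q\lesssim t^\theta2^{-jd\eta}$, where
$$\eta=\min\big\{a-\theta b,\ (a-1/p+1/q)-\theta(b-1/p+1/u)\big\}>0.$$
Summing over $j$ gives $\omega(t)\lesssim t^\theta$. ∎

**Example 3.1 (Differentiable curves)** *Take $d=1$, $\mathcal G=C^1$, and let $\mathcal F$ be the supremum norm. The minimax rate is $(\ln n)^{-2}$. With neighbors computed in $L^2$, the best choice of $k$ gives only $(\ln n)^{-4/3+o(1)}$.*

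### 3.2 General seminorms

One might hope to do better with a less conventional seminorm, for instance one that mixes locations and frequencies. The next lemma limits all such attempts: at each fine level, every seminorm is small on some function with a sharp peak.

**Lemma 3.1** *Let $\mathcal H$ be a compact seminorm, and let $N\ge2$, $D$ and $j$ be integers with $8\ln N\le D\le2^{jd}$. There is a function $z$ supported on level $j$ such that*
$$\sum_l\big(z^{(j)}_l\big)^2\le1,\qquad|z^{(j)}|_\infty\ge\frac14,\qquad\|z\|_{\mathcal H}\le C2^{j(s-d/p)}D^{1/p}\rho_{\mathcal H}(N),$$
*where $C$ depends only on $\mathcal G$.*

**Proof of Lemma 3.1** Through $z\mapsto z^{(j)}$, identify the span of $D$ wavelets of level $j$ with $\mathbb R^D$, and let $\|.\|_2$ be the Euclidean norm. All sign vectors $\xi\in\{-1,1\}^D$ have $\mathcal G$-norm at most $B=C2^{j(s-d/p)}D^{1/p}$. They can therefore be split into at most $N$ classes of $\mathcal H$-diameter at most $\eta=3B\rho_{\mathcal H}(N)$. Let $\xi^*$ be a fixed representative of the class of $\xi$. We have to show that
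$$\kappa=\max\{|z|_\infty:\|z\|_2\le1,\ \|z\|_{\mathcal H}\le\eta\}$$
is at least $1/4$.

By homogeneity, $|z_l|\le\kappa\|z\|_2+\kappa\|z\|_{\mathcal H}/\eta$ for all $z$ and $l$. The Hahn–Banach theorem, applied on the diagonal of $\mathbb R^D\times\mathbb R^D$, gives a vector $v_l$ and a linear form $h_l$ with
$$z_l=\langle v_l,z\rangle+h_l(z),\qquad\|v_l\|_2\le\kappa,\qquad|h_l|\le\kappa\|.\|_{\mathcal H}/\eta.$$
Let $\xi$ be uniform on $\{-1,1\}^D$, and let $y_l$ be the point of $[-1,1]$ closest to $h_l(\xi^*)$. Then
$$\mathbb E|\xi_l-y_l|\le\mathbb E|\langle v_l,\xi\rangle|+\mathbb E|h_l(\xi-\xi^*)|\le2\kappa,$$
so $\mathbb E\langle\xi,y\rangle\ge(1-2\kappa)D$. On the other hand, $y$ takes at most $N$ values, each of Euclidean norm at most $\sqrt D$. The maximal inequality for sub-Gaussian variables gives $\mathbb E\langle\xi,y\rangle\le\sqrt{2D\ln N}\le D/2$. Thus $\kappa\ge1/4$. ∎

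**Theorem 3.1** *Let $\mathcal F_1,\dots,\mathcal F_I$ be classical norms with indices $(\alpha_i,q_i)$, and put $a_i=(s-\alpha_i)/d$.*

*(i) Suppose that $p\ge2$. For every compact seminorm $\mathcal H$, there is $\beta<s-d/p$ such that*
$$\gamma(\mathcal H,\mathcal F_i)\le\gamma(\mathcal Z^\beta,\mathcal F_i),\qquad i=1,\dots,I.$$

*(ii) Suppose that $p\ge2$. One seminorm is optimal for all the $\mathcal F_i$ if and only if*
$$\Big(\frac1p-\frac1{q_i}\Big)\max_la_l\le\frac{a_i}p,\qquad i=1,\dots,I.$$

*(iii) Suppose that $1\le p<\infty$. No seminorm is optimal for two classical norms with indices $(\alpha_1,\infty)$ and $(\alpha_2,\infty)$, $\alpha_1\ne\alpha_2$.*

**Proof of Theorem 3.1** Put $\bar p=\max(p,2)$, $g_i=a_i-1/\bar p+1/q_i>0$ and $\gamma_i=\gamma(\mathcal H,\mathcal F_i)$. Apply Lemma 3.1 with $N=2^m$, $D=6m$, and the smallest $j$ such that $2^{jd}\ge D$. The resulting function satisfies
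$$\|z\|_{\mathcal G}\lesssim2^{j(s-d/\bar p)},\qquad\|z\|_{\mathcal F_i}\gtrsim2^{j(\alpha_i-d/q_i)},\qquad\|z\|_{\mathcal H}\lesssim2^{js}\varepsilon_m.$$
For a small constant $c$, the point $y_m=c2^{-j(s-d/\bar p)}z$ thus lies in $\mathcal K$, with $\|y_m\|_{\mathcal F_i}\gtrsim m^{-g_i}$ and $\|y_m\|_{\mathcal H}\lesssim m^{1/\bar p}\varepsilon_m$.

Set $b=\min(b(\mathcal H),\max_la_l)$. Lemma 2.1 gives, for all $i$,
$$\gamma_i\le\min(a_i,b)\qquad\text{and}\qquad b(\gamma_i-g_i)\le\gamma_i/\bar p,\tag{3.2}$$
the second inequality being trivial when $\gamma_i\le g_i$.

(i) Here $\bar p=p$. For $b'>1/p$ and $\beta=s-db'$, Proposition 3.1 reads
$$\gamma(\mathcal Z^\beta,\mathcal F_i)=\min\Big\{a_i,\ b',\ \frac{b'g_i}{b'-1/p}\Big\}.\tag{3.3}$$
If $b>1/p$, take $b'=b$ and use (3.2). Otherwise, take $b'$ so close to $1/p$ that the third term in (3.3) is at least $a_i$ for every $i$.

(ii) If $\gamma_i=a_i$ for all $i$, then (3.2) gives $b=\max_la_l$ and the stated inequalities. Conversely, suppose that these inequalities hold. If $\max_la_l>1/p$, then (3.3) equals $a_i$ for $b'=\max_la_l$. Otherwise, it equals $a_i$ for $b'$ close to $1/p$.

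(iii) Optimality and (3.2) give $a_i\le b\le a_i$ for $i=1,2$, so $a_1=a_2$. ∎

Thus, for $p\ge2$, formula (3.3) describes the best compromises available among all seminorms.

**Example 3.2 (Values and slopes)** *Take $d=1$ and $\mathcal G=W^{2,2}$, and let $\gamma_0,\gamma_1$ be the exponents of $\mathcal H$ for the $C^0$ and $C^1$ norms. By (3.2), $\gamma_0\le b$ and $b(2\gamma_1-1)\le\gamma_1$. Hence $1/\gamma_0+1/\gamma_1\ge2$. For $0\le\beta\le1$, the norm $\mathcal Z^\beta$ achieves equality, with*
$$\gamma_0=2-\beta,\qquad\gamma_1=\frac{2-\beta}{3-2\beta}.$$

**Example 3.3 (The case $p=1$)** *The condition $p\ge2$ cannot be dropped from (i). By a theorem of Kashin, the unit ball of $W^{\ell,1}(\mathbb T)$, $\ell\ge2$, has Gelfand widths of order $m^{-\ell}$ in $L^2$ (see Pinkus [17], Chapter VII). On $\mathcal G=W^{5,1}$, Theorem 2.2 therefore provides a norm that is optimal for both $L^2$ and $W^{3,2}$. No classical norm does this. Indeed, by Proposition 3.1, optimality for $L^2$ forces $b\ge5$, and the exponent for $W^{3,2}$ is then at most $15/8<2$.*

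The proof of Lemma 2.1 compares different sample sizes, so one may try to escape it by letting the seminorm depend on $n$. This fails when the smoothness of the curves is also unknown.

**Theorem 3.2** *Let $d=1$, $\mathcal G_i=W^{i,2}$ and $\mathcal F_i=C^{i-1}$ for $i=1,2$, so that both minimax rates are $(\ln n)^{-2}$. Let $R_n^{(i)}$ be the risk $R_n(\mathcal H,\mathcal F_i)$ on the unit ball of $\mathcal G_i$. There is an absolute constant $c>0$ such that, for every $n\ge2$ and every compact seminorm $\mathcal H$ on $\mathcal G_1$,*
$$\max\big(R_n^{(1)},R_n^{(2)}\big)\ge cL^2(\ln n)^{-5/3}.$$

**Proof of Theorem 3.2** Since $\mathcal G_2$ is dense in $\mathcal G_1$, the restriction of $\mathcal H$ to $\mathcal G_2$ is nonzero, hence compact. Let $\rho_i$ be the radius $\rho_{\mathcal H}(n)$ for the unit ball of $\mathcal G_i$, and let $w_i$ be the corresponding modulus at $\rho_i$. By Theorem 2.1, $R_n^{(i)}\ge2^{-13}L^2w_i^2$.

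Put $D=\lceil8\ln n\rceil$ and $M=2^j\ge D$. Apply Lemma 3.1 in $\mathcal G_2$, and insert the resulting $z$ in (2.1) for the first problem. Then exchange the roles of the two problems. With absolute constants, we obtain
$$1\lesssim w_1\max\Big(M^{1/2},\,M^{3/2}D^{1/2}\frac{\rho_2}{\rho_1}\Big),\qquad M\lesssim w_2\max\Big(M^{3/2},\,M^{1/2}D^{1/2}\frac{\rho_1}{\rho_2}\Big).$$
If $\rho_1/\rho_2\ge D^{7/6}$, the first inequality with $M\asymp D$ gives $w_1\gtrsim D^{-5/6}$. Otherwise, the second with $M\asymp D^{5/3}$ gives $w_2\gtrsim D^{-5/6}$. ∎

## 4 A universal distance

We now build a distance that is optimal in all these problems. Two ideas are borrowed. Keeping a prescribed number of large coefficients at each level is the compression scheme of Birgé and Massart [3]; see also Cohen, Dahmen, Daubechies and DeVore [5] for universal progressive codes. Obtaining consistency through a Borel injection into the line is due to Pestov [15]. We need a single code that serves all classical norms, so we give the construction in full.

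**Lemma 4.1** *For each $J\ge1$, there is a Borel map $\Phi_J:L^1(\mathbb T^d)\to\{0,1\}^{\ell_J}$, with $\ell_J\asymp2^{Jd}$, that depends only on $d$ and $J$ and has the following property. For every $\mathcal G$ of index $(s,p)$ and every classical $\mathcal F$ of index $(\alpha,q)$, there is a constant $C$ such that, for all $J$ and all $x,x'\in\mathcal K$,*
$$\Phi_J(x)=\Phi_J(x')\quad\Longrightarrow\quad\|x-x'\|_{\mathcal F}\le C2^{-J(s-\alpha)}.$$
*Moreover, the maps $\Phi_J$ separate the points of $L^1(\mathbb T^d)$.*

**Proof of Lemma 4.1** *Construction.* Put
$$(\nu_j,\delta_j)=\begin{cases}\big(M_j,\ 2^{-(J-j)^2}\big),&0\le j\le J,\\ \big(\lceil2^{Jd}(j-J)^{-3}\rceil,\ 1\big),&J<j\le J^2.\end{cases}$$
Let $\lambda_j$ be the mean of the $\nu_j$ largest absolute entries of $x^{(j)}$. Let $\Lambda_j$ be the smallest element of $\{2^i:i\in\mathbb Z,\ |i|\le J^3\}$ that is strictly larger than $\lambda_j$. If there is no such element for some $j\le J^2$, the code of $x$ is a special symbol.

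Otherwise, round the entries of $x^{(j)}/(\delta_j\Lambda_j)$ toward zero, to obtain an integer vector $v_j$. The code of $x$ is the list $(\Lambda_j,v_j)_{j\le J^2}$. It determines the approximation $\hat x^{(j)}=\delta_j\Lambda_jv_j$ for $j\le J^2$, and we set $\hat x^{(j)}=0$ for $j>J^2$.

*Length.* For $j>J$, the entries outside the $\nu_j$ largest are smaller than $\Lambda_j$ in absolute value, and are rounded to zero. So, at every level, the absolute entries of $v_j$ sum to at most $B_j=\nu_j/\delta_j$. There are at most $\binom{2M_j+B_j}{B_j}$ such vectors. The logarithm of this number is
$$\lesssim2^{jd}\big(1+(J-j)^2\big)\ \text{ for }j\le J,\qquad\lesssim\nu_j(j-J)\ \text{ for }j>J.$$
These terms sum to $O(2^{Jd}+J^4)$, and the $\Lambda_j$ contribute $(J^2+1)\ln(2J^3+1)$. The code can thus be written with $\ell_J\asymp2^{Jd}$ bits.

*Accuracy.* Let $x\in\mathcal K$, $a=(s-\alpha)/d$ and $\kappa=(1/p-1/q)_+<a$. By Jensen's inequality,
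$$\lambda_j\le(M_j/\nu_j)^{1/p}|x^{(j)}|_p\lesssim(M_j/\nu_j)^{1/p}2^{-js}.$$
In particular, the special symbol does not occur on $\mathcal K$ once $J$ is large. The finitely many other values of $J$ are absorbed in $C$. Note that $\Lambda_j\le2\lambda_j+2^{-J^3}$, and write $e_j=|x^{(j)}-\hat x^{(j)}|_q$.

For $j\le J$, we have $e_j\le\delta_j\Lambda_j\lesssim2^{-js-(J-j)^2}+2^{-J^3}$.

For $J<j\le J^2$, the error in entry $l$ is at most $\min(|x^{(j)}_l|,2\lambda_j)+2^{-J^3}$. We use $|v|_q\le|v|_p$ if $q\le p$, and $|v|_q\le|v|_p^{p/q}|v|_\infty^{1-p/q}$ if $q>p$. This gives $e_j\lesssim2^{-js}(M_j/\nu_j)^\kappa+2^{-J^3}$.

For $j>J^2$, (3.1) gives $e_j\lesssim2^{-j(s-d\kappa)}$. Altogether,
$$\sum_j2^{j\alpha}e_j\lesssim2^{-Jda}\Big(\sum_{i\ge0}2^{ida-i^2}+\sum_{i\ge1}i^{3\kappa}2^{-id(a-\kappa)}\Big)+J^22^{|\alpha|J^2-J^3}+2^{-J^2d(a-\kappa)}\lesssim2^{-Jda}.$$
Two points with the same code have the same $\hat x$, so the announced bound follows from Definition 3.1.

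*Separation.* For $x\in L^1$, we have $\lambda_j\lesssim2^{jd}\|x\|_{L^1}$, so the special symbol eventually does not occur. For fixed $j$, $\delta_j\Lambda_j\to0$ as $J\to\infty$. The codes therefore determine all wavelet coefficients of $x$. ∎

Let $t_1(x),t_2(x),\dots$ be the bits of the concatenation $\Phi_1(x)\Phi_2(x)\cdots$, and define
$$T(x)=\sum_{i\ge1}t_i(x)4^{-i}.$$
This is a Borel injection of $L^1(\mathbb T^d)$ into $[0,1]$ that depends only on $d$.

**Theorem 4.1** *Let $r_n$ be the $k$-NN estimate with $k=\lfloor\sqrt n\rfloor$ and distance $|T(x)-T(x')|$. For every $\mathcal G$ of index $(s,p)$, every classical $\mathcal F$ of index $(\alpha,q)$, and all $\sigma,L>0$,*
$$\sup_{\mathcal P(\mathcal G,\mathcal F)}\mathbb E[r_n(X)-r(X)]^2\lesssim(\ln n)^{-2(s-\alpha)/d},$$
*which is the minimax rate. If ties are handled by sharing the weights equally, the same bound holds, and the estimate is also consistent for every distribution on $L^1(\mathbb T^d)\times\mathbb R$ with $\mathbb EY^2<\infty$.*

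**Proof of Theorem 4.1** For large $n$, let $J$ be the largest integer such that $m=\ell_1+\dots+\ell_J\le\frac14\log_2n$. Then $2^{Jd}\asymp\ln n$. Partition $\mathcal K$ into at most $2^m$ cells according to the first $m$ bits. Two points of the same cell are at distance at most $4^{-m}/3$, and two points of different cells are at distance at least $2\cdot4^{-m}/3$.

By (2.2), all neighbors of $X$ therefore lie in its cell, except on an event of probability at most $k2^m/n\le n^{-1/4}$. Under either convention for ties, the weights sum to one and are at most $1/k$. Lemma 4.1 gives
$$\mathbb E[r_n(X)-r(X)]^2\le\frac{\sigma^2}k+C^2L^22^{-2J(s-\alpha)}+4L^2\Delta_{\mathcal F}^2\,n^{-1/4},$$
which proves the rate.

Finally, $T$ is a Borel injection between Polish spaces. By the Lusin–Souslin theorem, $X$ and $T(X)$ generate the same $\sigma$-field, so $\mathbb E[Y|T(X)]=r(X)$. Stone [18] proved that the $k$-NN estimate on $\mathbb R$, with shared weights, is consistent whenever $\mathbb EY^2<\infty$, $k\to\infty$ and $k/n\to0$. It suffices to apply this result to $(T(X),Y)$. ∎

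In Example 3.2, the distance defined by $T$ attains the pair of exponents $(2,1)$, which no seminorm attains. In Theorem 3.2, it attains $(\ln n)^{-2}$ in both problems, which no sequence of seminorms does. The losses found in Section 3 are thus due to the use of a seminorm, and can be avoided while keeping the nearest neighbor rule itself.

Two questions remain open. For $p<2$, the bounds (3.2) hold, but we have not determined the exact trade-offs, and Example 3.3 shows that classical norms do not always suffice. Also, our lower bounds concern deterministic seminorms. One can use the responses to select a seminorm by data splitting, as in Biau, Bunea and Wegkamp [1]. We do not know whether a seminorm learned from $X_1,\dots,X_n$ alone can match Theorem 4.1.

## References

[1] Biau, G., Bunea, F. and Wegkamp, M.H. (2005). Functional classification in Hilbert spaces, *IEEE Transactions on Information Theory*, **51**, 2163-2172.

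[2] Biau, G., Cérou, F. and Guyader, A. (2010). Rates of convergence of the functional k-nearest neighbor estimate, *IEEE Transactions on Information Theory*, **56**, 2034-2040.

[3] Birgé, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces, *Constructive Approximation*, **16**, 1-36.

[4] Chowdhury, J. and Chaudhuri, P. (2016). Convergence rates for kernel regression in infinite dimensional spaces, arXiv:1610.09957.

[5] Cohen, A., Dahmen, W., Daubechies, I. and DeVore, R. (2001). Tree approximation and optimal encoding, *Applied and Computational Harmonic Analysis*, **11**, 192-226.

[6] Donoho, D.L. (1994). Statistical estimation and optimal recovery, *The Annals of Statistics*, **22**, 238-270.

[7] Edmunds, D.E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, Cambridge.

[8] Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*, Springer, New York.

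[9] Gadat, S., Gerchinovitz, S. and Marteau, C. (2018). Optimal functional supervised classification with separation condition, arXiv:1801.03345.

[10] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*, Springer, New York.

[11] Györfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On k-nearest-neighbor regression in metric spaces, arXiv:2610.41896.

[12] Kulkarni, S.R. and Posner, S.E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling, *IEEE Transactions on Information Theory*, **41**, 1028-1039.

[13] Meister, A. (2016). Optimal classification and nonparametric regression for functional data, *Bernoulli*, **22**, 1729-1744.

[14] Meyer, Y. (1992). *Wavelets and Operators*, Cambridge University Press, Cambridge.

[15] Pestov, V. (2013). Is the k-NN classifier in high dimensions affected by the curse of dimensionality?, *Computers & Mathematics with Applications*, **65**, 1427-1437.

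[16] Pietsch, A. (1980). *Operator Ideals*, North-Holland, Amsterdam.

[17] Pinkus, A. (1985). *n-Widths in Approximation Theory*, Springer, Berlin.

[18] Stone, C.J. (1977). Consistent nonparametric regression, *The Annals of Statistics*, **5**, 595-645.
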